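\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newdefinition{rmk}{Remark}
\newproof{pot}{Proof of Theorem \ref{thm:main}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\hg}{\widehat{\bm{\gamma}}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hth}{\widehat{\bm{\theta}}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bW}{\bm{W}}
\newcommand{\oB}{\overline{\bm{B}}}
\newcommand{\oN}{\overline{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oS}{\overline{\mathcal{S}}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the oracle inequality for varying coefficient Cox models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the oracle inequality of Honda and Yabe
for the group Lasso in Cox models with time-varying coefficients. It compares the
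risk-set weights at the estimator with those at the target, and needs no
subgradient calculation, perturbation lemma for the Hessian, or localization
argument. The resulting bound is smaller than the original one and holds under a
weaker condition. The stated bounds for the constant parts and for the $L_2$
errors of the non-constant parts follow at once. The original theorem also states
a sup norm bound. We show that this bound is false as printed, prove a corrected
form, and show that the corrected form is attained up to a constant.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The regression model of Cox \cite{Cox} relates a censored survival time to
covariates through its hazard, and time-varying coefficients allow the effects
of the covariates to change during follow-up. With many covariates, one wants to
know which coefficients vanish and which are constant. Honda and Yabe \cite{HY}
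proposed a group Lasso procedure that addresses both questions. This paper
simplifies the proof of their main result, the oracle inequality in their
Theorem 1. All references to \cite{HY} are to the arXiv version of July 2016.

The data come from $n$ i.i.d.\ subjects followed on $[0,1]$. Subject $i$ has
predictable covariates $\bm{X}_i(t)=(X_{i1}(t),\ldots,X_{ip}(t))^T$, an at-risk
indicator $Y_i(t)$, and a failure counting process $N_i(t)$, which can jump only
when $Y_i(t)=1$. The compensator of $N_i$ is given by
\begin{equation}
d\Lambda_i(t)=Y_i(t)\exp\{\bm{X}_i^T(t)\bm{g}(t)\}\lambda_0(t)\,dt,
\label{eq:model}
\end{equation}
with unknown coefficients $\bm{g}=(g_1,\ldots,g_p)^T$ and baseline hazard
$\lambda_0$.

For constant coefficients, oracle inequalities for the Lasso were obtained by
Huang et al.\ \cite{HSYYZ} and Kong and Nan \cite{KN}. Bradic and Song \cite{BS}
treated additive models. The proof in \cite{HY} follows \cite{HSYYZ} and has
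three parts. First, the symmetric Bregman divergence between the estimator and
the target is bounded from above by a case analysis of the subgradients of the
penalty. Second, it is bounded from below by a version of Lemma 3.2 of
\cite{HSYYZ}, which loses a factor $e^{-\eta}$, where $\eta$ is the rescaled
estimation error. The outcome is an inequality $\eta e^{-\eta}\le\tau^*$. Large
values of $\eta$ also satisfy it, so a third part excludes them by a continuity
argument along the segment from the target to the estimator.

We replace the case analysis by the triangle inequality. For the lower bound, we
write the divergence at a failure time as $\sum_i\pi_iz_i(e^{z_i}-1)$, where
$\pi_i$ and $\pi_ie^{z_i}$ are the risk-set weights at the target and at the
estimator. Monotonicity of $(e^z-1)/z$ then gives the factor
$(1-e^{-\eta})/\eta$ in one line. The outcome is $1-e^{-\eta}\le\tau^*$, which
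can be solved for $\eta$, so the third part disappears.

The ingredients have precedents. Our handling of the penalty is the weak
decomposability argument of van de Geer \cite{vdG}. The use of the symmetric
Bregman divergence, its reading as a Kullback--Leibler divergence, its
estimation through risk-set weights, and the final completion of a square come
from Huang and Zhang \cite{HZ} and from \cite{HSYYZ,HY}. The factor
$(1-e^{-\eta})/\eta$ is familiar in the theory of generalized self-concordance
of Bach \cite{Bach} and Sun and Tran-Dinh \cite{ST}, where one bounds a third
derivative, solves a differential inequality, and integrates. Marteau-Ferey et
al.\ \cite{MOBR} and Beugnot et al.\ \cite{BMR} used this factor to localize
quadratically penalized estimators, and a bound of the form $-\log(1-\tau)$
appears in \cite{BMR}. See \cite{Bach} and Ostrovskii and Bach \cite{OB} for
self-concordance with the $L_1$ penalty. Our contribution is to read the factor
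directly from the weights and to observe that it yields the inequality of
\cite{HY}, constants included, without localization. No result of these papers
is used in the proof.

Section \ref{sec:group} recalls the procedure. Section \ref{sec:oracle} states
the theorem and explains why one of the consequences listed in \cite{HY}, the sup
norm bound, has to be corrected. Section \ref{sec:other} covers two related
models, section \ref{sec:proofs} contains the whole proof of the theorem, and
section \ref{sec:conclusion} concludes. \ref{sec:basis} records standard facts
on splines. \ref{sec:sup} gives the counterexamples, which the proof of the
theorem does not use.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and
$\|\cdot\|_\infty$ for the $L_2$ and sup norms on $[0,1]$. The letters
$C,C_1,C_2,\ldots$ denote positive constants independent of $n$, and
$a_n\sim b_n$ means that $a_n/b_n$ is bounded away from $0$ and $\infty$.

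\section{Group Lasso procedure}
\label{sec:group}

The setting and notation are those of \cite{HY}. Write $g_j=g_{cj}+g_{nj}$ with
$g_{cj}=\int_0^1g_j(t)\,dt$, and put
\[
\cS_c=\{j: g_{cj}\ne0\},\qquad \cS_n=\{j: g_{nj}\not\equiv0\},\qquad
s_0=\#\cS_c+\#\cS_n\ge1 .
\]
As in \cite{HY}, we suppose that $\cS_n\subset\cS_c$ and make two assumptions.

\medskip\noindent
{\bf Assumption G:} Each $g_j$ belongs to $C^2[0,1]$, and
$\sum_j\|g_j^{(k)}\|_\infty\le C_g$ for $k=0,1,2$. Both
$L^2\min_{j\in\cS_c}|g_{cj}|$ and $L^2\min_{j\in\cS_n}\|g_{nj}\|$ tend to
infinity, where $L\sim n^{1/5}$ is the dimension of the spline space.

\medskip\noindent
{\bf Assumption M:} We have $|X_{ij}(t)|\le C_X$ for all $i,j,t$, and
$\mathrm{E}\{Y_1(1)\}\ge C_Y>0$. The function $\lambda_0$ is bounded away from
$0$ and $\infty$.

\medskip
Let $\bm{B}_0(t)$ be the vector of $L$ equispaced B-splines of a fixed order at
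least two. An invertible matrix $A_0$ turns it into a basis
$\oB(t)=A_0\bm{B}_0(t)=(L^{-1/2},\bm{B}^T(t))^T$ with
\begin{equation}
\int_0^1\oB(t)\oB^T(t)\,dt=L^{-1}I,\qquad
|\oB(t)|\le C_B:=\{\lambda_{\max}(A_0A_0^T)\}^{1/2},
\label{eq:basis}
\end{equation}
where $C_B$ is bounded in $L$. A parameter $\bg\in R^{pL}$ has components
$\bg_j=(\gamma_{1j},\bg_{-1j}^T)^T\in R^L$. The target $\bg^*$ is a nonrandom
vector such that
\begin{equation}
\begin{gathered}
\gamma_{1j}^*=L^{1/2}g_{cj},\qquad \bg_{-1j}^*=0\ \text{ for } j\notin\cS_n,\\
\sum_{j=1}^p\|g_j-\oB^T\bg_j^*\|_\infty\le C_{approx}L^{-2}.
\end{gathered}
\label{eq:target}
\end{equation}
See \ref{sec:basis} for the construction of $\oB$ and $\bg^*$.

Set $\bW_i(t)=\bm{X}_i(t)\otimes\oB(t)$ and $\oN=n^{-1}\sum_iN_i$. The risk-set
weights and the negative log partial likelihood are
\[
\pi_i(t,\bg)=\frac{Y_i(t)e^{\bg^T\bW_i(t)}}{\sum_kY_k(t)e^{\bg^T\bW_k(t)}},
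\qquad
l_p(\bg)=-\frac1n\sum_{i=1}^n\int_0^1\log\pi_i(t,\bg)\,dN_i(t).
\]
For a fixed $q>1$, define the norms
\begin{align*}
P_1(\bg)&=\sum_{j=1}^p(|\gamma_{1j}|+|\bg_{-1j}|),\qquad
P_\infty(\bg)=\max_j\max\{|\gamma_{1j}|,|\bg_{-1j}|\},\\
P_h(\bg)&=\sum_{j=1}^p\big\{(|\gamma_{1j}|^q+|\bg_{-1j}|^q)^{1/q}
+|\bg_{-1j}|\big\}.
\end{align*}
Given $\lambda>0$, let $\hg$ be any minimizer of $l_p+\lambda P_h$. One exists
because $l_p$ is continuous and non-negative. The two parts of $g_j$ are
estimated by $\widehat g_{cj}=L^{-1/2}\widehat\gamma_{1j}$ and
$\widehat g_{nj}=\bm{B}^T\hg_{-1j}$.

\section{Oracle inequality}
\label{sec:oracle}

Differentiating $l_p$ gives a weighted mean and a weighted variance:
\begin{align}
\dot l_p(\bg)&=\int_0^1\sum_i\pi_i(t,\bg)\bW_i(t)\,d\oN(t)
-\frac1n\sum_i\int_0^1\bW_i(t)\,dN_i(t),\label{eq:grad}\\
\bt^T\ddot l_p(\bg)\bt&=\int_0^1\min_{c\in R}\sum_i\pi_i(t,\bg)
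\{\bt^T\bW_i(t)-c\}^2\,d\oN(t).\label{eq:hess}
\end{align}

Let $\bt_{\cS}$ be the vector obtained from $\bt$ by keeping $\theta_{1j}$ for
$j\in\cS_c$ and $\bt_{-1j}$ for $j\in\cS_n$ and setting all other entries to
zero. Put $\bt_{\oS}=\bt-\bt_{\cS}$. Thus $\bg^*_{\oS}=0$. For $\xi\in(0,1)$, the
compatibility factor is
\[
\kappa^*=\inf\Big\{\frac{s_0^{1/2}\{\bt^T\ddot l_p(\bg^*)\bt\}^{1/2}}
{P_1(\bt_{\cS})}:\ \bt\ne0,\
P_1(\bt_{\oS})\le\frac{2+\xi}{1-\xi}P_1(\bt_{\cS})\Big\}.
\]
Finally set
\[
D_l=P_\infty(\dot l_p(\bg^*)),\qquad C_W=2C_XC_B,\qquad
\tau^*=\frac{9s_0\lambda C_W}{4(1-\xi)(\kappa^*)^2}.
\]
The bounds in \cite{HY} are expressed through the smaller root $\eta^*$ of
$\eta e^{-\eta}=\tau^*$, which exists only when $\tau^*\le1/e$.

\begin{thm}\label{thm:main}
Let Assumptions G and M hold. Suppose that $D_l\le\xi\lambda$ and $\tau^*<1$ for
some $\xi\in(0,1)$, and put $\eta_0=-\log(1-\tau^*)$. Then
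\begin{equation}
P_1(\hg-\bg^*)\le\eta_0/C_W,
\label{eq:oracle}
\end{equation}
and for every $j$,
\begin{gather}
|\widehat g_{cj}-g_{cj}|\le\frac{\eta_0}{C_WL^{1/2}},\qquad
\|\widehat g_{nj}-g_{nj}\|\le\frac{\eta_0}{C_WL^{1/2}}+\frac{C_{approx}}{L^2},
\label{eq:L2}\\
\|\widehat g_{nj}-g_{nj}\|_\infty\le\frac{C_B\eta_0}{C_W}+\frac{C_{approx}}{L^2}.
\label{eq:sup}
\end{gather}
If $\tau^*\le1/e$, then $\eta_0\le\eta^*$, so all these bounds hold with $\eta^*$
in place of $\eta_0$.
\end{thm}

\begin{rmk}\label{rmk:path}
The theorem is deterministic. Its proof uses only $\cS_n\subset\cS_c$, the bound
$|X_{ij}(t)|\le C_X$, (\ref{eq:basis}) and (\ref{eq:target}). Since $D_l$ and
$\kappa^*$ are the same quantities as in \cite{HY}, probability bounds for them
can be combined with the theorem just as they are there.
\end{rmk}

Inequalities (\ref{eq:oracle}) and (\ref{eq:L2}) contain every assertion of
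Theorem 1 of \cite{HY} except the last one, which is printed as
\begin{equation}
\max_j\|\widehat g_{nj}-g_{nj}\|_\infty\le C_{n2}(\eta^*L^{-1/2}+L^{-2})
\label{eq:printed}
\end{equation}
with bounded $C_{n2}$. The argument given for it in \cite{HY} yields the order
$\eta^*+L^{-2}$, as in (\ref{eq:sup}). The next proposition shows that the extra
factor $L^{-1/2}$ cannot be obtained by any argument.

\begin{prop}\label{prop:sup}
Let $p=1$ and $\lambda_0\equiv1$. Let the covariate be constant in time and
uniform on $\{0,1\}$, with no censoring on $[0,1]$. Fix $\xi\in(0,1)$ and take
$\lambda\sim(n^{-1}\log n)^{1/2}$. There are constants $c,C>0$ such that the event
$\mathcal{E}=\{D_l\le\xi\lambda,\ \tau^*\le1/e,\ \eta^*\le CL\lambda\}$ has the
following properties.
\begin{enumerate}
\item[(i)] For some $g_1$ that depends on $n$ and satisfies Assumption G with a
fixed $C_g$, the probability that $\mathcal{E}$ occurs and
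$\|\widehat g_{n1}-g_{n1}\|_\infty\ge cn^{-8/25}$ tends to one.
\item[(ii)] For $g_1(t)=t$ and all large $n$, the probability that $\mathcal{E}$
occurs and $\|\widehat g_{n1}-g_{n1}\|_\infty\ge cL\lambda$ is positive.
\end{enumerate}
\end{prop}

\begin{rmk}
This $\lambda$ has the order recommended in \cite{HY}. On $\mathcal{E}$, the right
side of (\ref{eq:printed}) is $O(L^{1/2}\lambda)=O(n^{-2/5}(\log n)^{1/2})$. Each
part therefore refutes (\ref{eq:printed}), and (i) refutes it even as a statement
holding with high probability. The right side of (\ref{eq:sup}) is $O(L\lambda)$
on $\mathcal{E}$, so by (ii) it is attained up to a constant.
\end{rmk}

\section{Other models}
\label{sec:other}

The proof of (\ref{eq:oracle}) uses the design and the norm $P_h$ only through
three inequalities, valid for all $\bt$, $i$ and $t$:
\begin{gather}
|\bt^T\bW_i(t)|\le\tfrac12C_WP_1(\bt),\label{eq:design}\\
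P_h(\bt)\le2P_1(\bt),\qquad P_h(\bt)\ge P_h(\bt_{\cS})+P_1(\bt_{\oS}).
\label{eq:pen}
\end{gather}
The norm $P_1$ also satisfies (\ref{eq:pen}) in place of $P_h$, so Theorem
\ref{thm:main} holds for the penalty $P_1$ too. Inequality (\ref{eq:oracle}) also
carries over to the two models in section 4 of \cite{HY}, with $s_0$ the number
of blocks kept in $\bt_{\cS}$.

\subsection{Varying coefficient models with index variables}
Here the log relative risk is $g_0(Z_i(t))+\bm{X}_i^T(t)\bm{g}(Z_i(t))$, and the
basis is evaluated at $Z_i(t)\in[0,1]$. The function $g_0$ contributes one more
block, whose Euclidean norm is added to both $P_1$ and $P_h$ and included in the
maximum $P_\infty$. This preserves (\ref{eq:pen}), and (\ref{eq:design}) holds
with $C_W=2\max\{C_X,1\}C_B$.

\subsection{Additive models}
Here the log relative risk is $\sum_jg_j(X_{ij}(t))$ with $X_{ij}(t)\in[0,1]$,
and $\bW_i(t)$ stacks the vectors $\bm{B}(X_{ij}(t))$. The linear and nonlinear
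parts take over the roles of the constant and non-constant parts, also in the
condition $\cS_n\subset\cS_c$. Then (\ref{eq:pen}) is unchanged, and
(\ref{eq:design}) holds with $C_W=2C_B$.

\section{Proofs}
\label{sec:proofs}

We first check (\ref{eq:design}) and (\ref{eq:pen}). By (\ref{eq:basis}),
$|\bt^T\bW_i(t)|\le C_XC_B\sum_j|\bt_j|$, which gives (\ref{eq:design}). The
$j$th summand of $P_h(\bt)$ lies between $|\theta_{1j}|+|\bt_{-1j}|$ and twice
this number. The upper estimate gives the first inequality in (\ref{eq:pen}). The
lower estimate gives the second one for the summands with $j\notin\cS_n$, and for
$j\in\cS_n\subset\cS_c$ the summands on its two sides coincide.

\begin{pot}
Put $\bt=\hg-\bg^*$ and
\[
r=P_1(\bt),\qquad u=P_1(\bt_{\cS}),\qquad \eta=C_Wr,\qquad
\Delta=\bt^T\{\dot l_p(\hg)-\dot l_p(\bg^*)\}.
\]
In proving (\ref{eq:oracle}) we may suppose $r>0$.

\smallskip\noindent
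{\bf Upper bound.} Minimality of $\hg$ and convexity of $P_h$ give
$l_p(\hg)-l_p(\hg-x\bt)\le x\lambda\{P_h(\bg^*)-P_h(\hg)\}$ for $0<x<1$. Since
$\bg^*_{\oS}=0$, (\ref{eq:pen}) and the triangle inequality give
\[
P_h(\bg^*)-P_h(\hg)\le P_h(\bg^*)-P_h(\hg_{\cS})-P_1(\bt_{\oS})
\le P_h(\bt_{\cS})-(r-u)\le3u-r.
\]
Dividing by $x$ and letting $x\downarrow0$, we get
$\bt^T\dot l_p(\hg)\le\lambda(3u-r)$. Also
$|\bt^T\dot l_p(\bg^*)|\le D_lr\le\xi\lambda r$. Hence
\begin{equation}
\Delta\le\lambda\{3u-(1-\xi)r\}.
\label{eq:upper}
\end{equation}

\noindent
{\bf Lower bound.} Fix a failure time $t$, and write $\pi_i=\pi_i(t,\bg^*)$,
$\widehat\pi_i=\pi_i(t,\hg)$ and $a_i=\bt^T\bW_i(t)$. Then
$\widehat\pi_i=\pi_ie^{z_i}$, where $z_i=a_i-c$ and $e^c=\sum_k\pi_ke^{a_k}$. By
(\ref{eq:design}) we have $|a_i|\le\eta/2$, so $c\le\eta/2$ and $z_i\ge-\eta$.
Both sets of weights sum to one and $(e^z-1)/z$ is increasing, so
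\[
\sum_i(\widehat\pi_i-\pi_i)a_i=\sum_i\pi_i(e^{z_i}-1)z_i
\ge\frac{1-e^{-\eta}}{\eta}\sum_i\pi_i(a_i-c)^2 .
\]
Integrating with respect to $\oN$ and using (\ref{eq:grad}) and (\ref{eq:hess}),
we obtain
\begin{equation}
\Delta\ge\frac{1-e^{-\eta}}{\eta}\,\bt^T\ddot l_p(\bg^*)\bt\ge0 .
\label{eq:lower}
\end{equation}

\noindent
{\bf Comparison.} By (\ref{eq:upper}) and (\ref{eq:lower}), $(1-\xi)r\le3u$. Thus
$u>0$ and $(1-\xi)(r-u)\le(2+\xi)u$, so $\bt$ lies in the cone defining
$\kappa^*$. Multiplying both bounds by $r$ and maximizing a quadratic in $r$, we
find
\[
\frac{1-e^{-\eta}}{C_W}\cdot\frac{(\kappa^*)^2u^2}{s_0}\le r\Delta
\le\lambda r\{3u-(1-\xi)r\}\le\frac{9\lambda u^2}{4(1-\xi)} .
\]
Cancelling $u^2$ leaves $1-e^{-\eta}\le\tau^*$, which is (\ref{eq:oracle}). If
$\eta^*$ exists, then $\tau^*=\eta^*e^{-\eta^*}\le1-e^{-\eta^*}$, and so
$\eta_0\le\eta^*$.

Finally, (\ref{eq:target}) gives
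\begin{equation}
\widehat g_{cj}-g_{cj}=L^{-1/2}\theta_{1j},\qquad
\widehat g_{nj}-g_{nj}=\bm{B}^T\bt_{-1j}+(\oB^T\bg_j^*-g_j),
\label{eq:split}
\end{equation}
and (\ref{eq:basis}) gives $\|\bm{B}^T\bt_{-1j}\|=L^{-1/2}|\bt_{-1j}|$ and
$\|\bm{B}^T\bt_{-1j}\|_\infty\le C_B|\bt_{-1j}|$. Hence (\ref{eq:L2}) and
(\ref{eq:sup}) follow from (\ref{eq:oracle}) and (\ref{eq:target}).
\hfill$\Box$
\end{pot}

\section{Concluding remarks}
\label{sec:conclusion}

The oracle inequality of \cite{HY} follows from one upper and one lower bound on
the same divergence, both evaluated at the estimator itself. The argument relaxes
$\tau^*\le1/e$ to $\tau^*<1$ and replaces the implicit root $\eta^*$ by
$-\log(1-\tau^*)$. The correction of the sup norm bound does not affect the
thresholding rule of \cite{HY}, which uses only $|\widehat g_{cj}|$ and
$\|\widehat g_{nj}\|$. A sup norm bound of the same order as the $L_2$ bound
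would require further assumptions.

\appendix

\section{Construction and properties of basis functions}
\label{sec:basis}

For completeness we recall how the objects $\oB$ and $\bg^*$ of \cite{HY} are
obtained. We use three textbook facts (de Boor \cite{deBoor}, Schumaker
\cite{Sch}), whose constants depend only on the order of the splines.
\begin{enumerate}
\item[(a)] The B-splines are non-negative, sum to one, and have supports of
length $O(L^{-1})$.
\item[(b)] The eigenvalues of $\Omega_0=\int_0^1\bm{B}_0\bm{B}_0^T\,dt$ are at
least $C/L$.
\item[(c)] For $g\in C^2[0,1]$ there is a spline $s$ with
$\|g-s\|_\infty\le CL^{-2}\|g''\|_\infty$.
\end{enumerate}

Gram--Schmidt orthogonalization of the spline space, started from $1$ and $t$ and
normalized to squared norm $L^{-1}$, produces $\oB=A_0\bm{B}_0$. By (a),
$|\bm{B}_0(t)|\le1$, which gives (\ref{eq:basis}). By (b) and
$A_0\Omega_0A_0^T=L^{-1}I$, the constant $C_B$ is bounded.

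Apply (c) to $g_j$ and add a constant to the spline so that its integral is
$g_{cj}$. This at most doubles the error, which is zero when $g_j$ is constant.
The coefficients $\bg_j^*$ of the resulting splines satisfy (\ref{eq:target}),
with $C_{approx}$ a constant multiple of $C_g$.

\section{Proof of Proposition \ref{prop:sup}}
\label{sec:sup}

Write $X_i$ for the covariate, $\bg_{-1}$ for the last $L-1$ entries of
$\bg\in R^L$, and $h_{\bg}=\oB^T\bg$. We have
$n^{-1/2}\sim L^{-5/2}=o(\lambda)$ and $L\lambda\to0$. Assumption M holds in both
parts, and $s_0=2$.

\medskip\noindent
{\bf Common estimates.} Let $\Pr_f$ be the law of the data on $[0,1]$ when the
coefficient in (\ref{eq:model}) is a continuous function $f$ with
$\|f\|_\infty\le2$. The estimates in this paragraph are uniform in $f$, which may
depend on $n$. Put
\[
m(t,x)=\frac{\sum_iY_i(t)X_ie^{xX_i}}{\sum_iY_i(t)e^{xX_i}}\quad(0/0=0),
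\qquad G=\int_0^1\oB\,\oB^Td\oN .
\]
Then $m'=\partial m/\partial x=m(1-m)\in[0,1]$, and
\begin{align*}
\dot l_p(\bg)&=-\frac1n\sum_i\int_0^1\{X_i-m(t,h_{\bg}(t))\}\oB(t)\,dN_i(t),\\
\ddot l_p(\bg)&=\int_0^1m'(t,h_{\bg}(t))\oB(t)\oB^T(t)\,d\oN(t).
\end{align*}
The failure time has a density bounded away from $0$ and $\infty$ on $[0,1]$, so
by (\ref{eq:basis}) all eigenvalues of $\mathrm{E}G$ are of exact order $L^{-1}$.
The matrix $G$ is an average of $n$ i.i.d.\ matrices of Frobenius norm at most
$C_B^2$, so $G-\mathrm{E}G=O_p(n^{-1/2})=o_p(L^{-1})$ in that norm. With
probability tending to one, each of the groups $X_i=0$ and $X_i=1$ has at least a
fixed fraction of the sample at risk at time $1$. Then $m'(t,x)$ is bounded away
from zero for $t\in[0,1]$ and $|x|\le2$. Hence, with probability tending to one,
$\lambda_{\max}(G)\le C_2/L$ and
\begin{equation}
\frac{C_1}{L}\le\lambda_{\min}(\ddot l_p(\bg))\le
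\lambda_{\max}(\ddot l_p(\bg))\le\frac{C_2}{L}
\quad\text{whenever }\|h_{\bg}\|_\infty\le2.
\label{eq:eig}
\end{equation}
In both parts $\|h_{\bg^*}\|_\infty\le2$ for large $n$. Since
$P_1(\bt_{\cS})\le s_0^{1/2}|\bt|$, (\ref{eq:eig}) gives $(\kappa^*)^2\ge C_1/L$.
Thus $\tau^*=O(L\lambda)\to0$ and $\eta^*\le e\tau^*\le CL\lambda$. Of the
conditions in $\mathcal{E}$, only $D_l\le\xi\lambda$ remains to be checked.

Next, for nonrandom $\bb$ with $\|f-h_{\bb}\|_\infty=O(L^{-2})$,
\begin{equation}
|\dot l_p(\bb)|=O_p(n^{-1/2})=o_p(\lambda)\quad\text{under }{\Pr}_f .
\label{eq:score}
\end{equation}
To see this, replace $h_{\bb}$ by $f$ in the formula for $\dot l_p(\bb)$. Since
$\sum_i\{X_i-m(t,f(t))\}\,d\Lambda_i(t)=0$, the result is a martingale integral,
and its expected squared norm is at most $C_B^2/n$. By the Cauchy--Schwarz
inequality, the replacement changes the vector by at most
$\|f-h_{\bb}\|_\infty\lambda_{\max}(G)^{1/2}=O_p(L^{-5/2})$.

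\medskip\noindent
{\bf Part (i).} We choose a narrow bump that the estimator sets to zero. Fix a
nonzero $\phi\in C^2(R)$ with support in $[0,1]$ and integral zero, and put
\[
w=L^{-4/5}(\log n)^{1/10},\qquad g_1(t)=w^{5/2}+w^2\phi(t/w).
\]
The function $g_1$ and its first two derivatives are bounded uniformly in $n$, and
$\|g_{n1}\|\sim g_{c1}=w^{5/2}=L^{-2}(\log n)^{1/4}$. So Assumption G holds. By
(\ref{eq:score}) with $f=g_1$, we have $D_l\le|\dot l_p(\bg^*)|=o_p(\lambda)$.
Moreover $|\bg^*|=L^{1/2}\|h_{\bg^*}\|=O(L^{1/2}w^{5/2})=o(L\lambda)$, so
(\ref{eq:eig}) gives $|\dot l_p(0)|=o_p(\lambda)$. Convexity of $l_p$ and
$P_h(\bg)\ge|\bg|$ imply
\[
l_p(\bg)+\lambda P_h(\bg)-l_p(0)\ge\{\lambda-|\dot l_p(0)|\}\,|\bg| .
\]
Hence $\hg=0$ with probability tending to one, and then
$\|\widehat g_{n1}-g_{n1}\|_\infty=w^2\|\phi\|_\infty\ge cn^{-8/25}$.

\medskip\noindent
{\bf Part (ii).} Let $g_1(t)=t$, with target $\bg^*$. All the laws $\Pr_f$ have
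positive densities with respect to a common measure. It is therefore enough to
find an $f$ for which the event in (ii), still defined through $g_1$ and $\bg^*$,
has $\Pr_f$-probability tending to one.

Take a nonzero linear combination of two B-splines that has integral zero, and
scale it to be $h_{\bv}$ with $|\bv|=1$. The first entry of $\bv$ is zero,
$\|h_{\bv}\|_\infty\le C_B$, and $\int_0^1|h_{\bv}|\,dt=O(L^{-1})$. Set
\[
\bb=\bg^*+\frac{\xi L\lambda}{2C_2}\bv,\qquad f=h_{\bb}.
\]
Then $\|f\|_\infty\le2$ for large $n$. The remaining statements hold with
$\Pr_f$-probability tending to one. Integrating the Hessian from $\bg^*$ to $\bb$
and using (\ref{eq:eig}) and (\ref{eq:score}), we get
\[
D_l\le|\dot l_p(\bg^*)|\le\xi\lambda,\qquad
-\bv^T\dot l_p(\bg^*)\ge C_3\lambda,\qquad C_3=\frac{\xi C_1}{4C_2}.
\]
So $\mathcal{E}$ occurs. By Theorem \ref{thm:main} and Remark \ref{rmk:path},
$\hth=\hg-\bg^*$ satisfies $|\hth|=O(L\lambda)=o(1)$.

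Now $|\bg^*_{-1}|\sim L^{1/2}$ and
$\bv^T\bg^*=L\int_0^1h_{\bv}h_{\bg^*}\,dt=O(1)$, so the same estimates hold for
$\hg$. Consequently $x\mapsto P_h(\hg+x\bv)$ is differentiable at $0$, and its
derivative there has absolute value at most
$2|\bv^T\hg|/|\hg_{-1}|=O(L^{-1/2})$. Minimality of $\hg$ then gives
$\bv^T\dot l_p(\hg)=o(\lambda)$. Since $0\le m'\le1$,
\[
\frac{C_3\lambda}{2}\le\bv^T\{\dot l_p(\hg)-\dot l_p(\bg^*)\}
\le\|h_{\hth}\|_\infty\int_0^1|h_{\bv}|\,d\oN
\le\frac{C_4}{L}\|h_{\hth}\|_\infty .
\]
The last step holds because the integral has mean $O(L^{-1})$ and variance
$O(n^{-1})$. Finally, by (\ref{eq:split}), $\widehat g_{n1}-g_{n1}$ differs from
$h_{\hth}$ in sup norm by at most
$L^{-1/2}|\hth|+C_{approx}L^{-2}=o(L\lambda)$. Therefore
$\|\widehat g_{n1}-g_{n1}\|_\infty\ge cL\lambda$. \hfill$\Box$

\end{document}
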